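\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\head}[1]{\bigskip\begin{center}{\sc #1}\end{center}}
\newcommand{\stm}[1]{\medskip\noindent{\bf #1}}
\newcommand{\rem}[1]{\medskip\noindent{\it #1}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf Exponential Orlicz Spaces: a Pointwise Proof of the Moment and Tail
Characterizations, and Their Exact Range.}

\bigskip
{\bf Abstract}
\end{center}

{\it Let $N$ be an Orlicz function equal to $\exp W(\log u)$ for large $u$,
where $W$ is convex and $W'\to\infty$. A theorem of Ostrovsky describes the
Orlicz space $L(N)$ over a probability space by moments and by tails. We obtain
both descriptions by taking expectations in one chain of pointwise
inequalities, provided that $\liminf_{t\to\infty}W'(t)/\log t>0$.

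This condition is absent from the original statement, which is false without
it: on an atomless space the two descriptions hold together if and only if the
condition is satisfied. For atomless spaces we also determine when the moment
description alone holds, and give an application to martingales.}

\medskip
{\it Mathematics Subject Classification:} 46E30, 60E15, 60G42.

\head{1. INTRODUCTION.}

All random variables below are defined on a probability space
$(\Omega,F,\Pb)$, and $|\eta|_p=(\E|\eta|^p)^{1/p}$. We work in the setting
of~[8]. The function $W$ is continuous, convex and strictly increasing on
$[2,\infty)$, and its right derivative $w$ tends to infinity. The Orlicz
function $N$ is even, convex, strictly increasing on $[0,\infty)$, vanishes at
zero, and satisfies
\[
N(u)=\exp W(\log u),\qquad u\ge e^2 .
\]
The space $L(N)$ carries the norm
\[
\|\eta\|_{L(N)}=\inf_{v>0}v^{-1}\bigl(1+\E N(v\eta)\bigr).
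\]

\stm{Definition.} {\it For $p\ge2$ put
\[
W^*(p)=\sup_{t\ge2}\,(pt-W(t)),\qquad \psi(p)=\exp(W^*(p)/p).
\]
The class of functions $\psi$ obtained in this way is denoted by $\Psi$. The
space $G(\psi)$ consists of the variables with finite norm}
\[
\|\eta\|_{G(\psi)}=\sup_{p\ge2}|\eta|_p/\psi(p).
\]

Fix an integer $k_0\ge2$ with $w(k_0)\ge2$ and $W(k_0)\ge0$, and put
\[
A=N(e^{k_0})\ge1,\qquad p_k=w(k)\quad(k\ge k_0).
\]
The concave function $t\mapsto pt-W(t)$ is largest at any point where $w(t)=p$.
So the definition of $\psi$ says that, for $x\ge e^2$ and $p\ge2$,
\begin{equation}\label{young}
(x/\psi(p))^p\le N(x),\qquad\text{with equality if } p=w(\log x).
\end{equation}

The main theorem of~[8] (Theorem~1 there) makes two assertions. The first is
that the norms of $L(N)$ and $G(\psi)$ are equivalent. The second is that
$\eta\in G(\psi)$ if and only if, for some $C,C_1\in(0,\infty)$,
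\begin{equation}\label{tail}
\Pb(|\eta|>u)\le C_1/N(u/C),\qquad u>2C .
\end{equation}
(In [8] the right side is written $C_1\exp(-W(\log(u/C)))$, which is the same
wherever it is defined.)

\rem{Remark 1.} This theorem cannot be proved as it is stated in~[8], because
both assertions fail for some admissible $W$ (Example~1). The missing
hypothesis is
\begin{equation}\label{cond}
\liminf_{t\to\infty} w(t)/\log t>0 .
\end{equation}
Theorem~1 below proves both assertions under (\ref{cond}), on any probability
space. Theorem~2 shows that on an atomless space this covers {\it every} $W$
for which the original theorem is true. Since $w(t)\ge(W(t)-W(2))/(t-2)$,
condition (\ref{cond}) holds whenever $W(t)\ge ct\log t$ for some $c>0$ and all
large $t$. In particular it holds for the spaces $EL_m$ and $V(Z,\beta)$
studied in~[8].

\head{2. MAIN RESULTS.}

\stm{Theorem 1.} {\it Assume {\rm(\ref{cond})}. Then there is $K>1$ with
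$\sigma:=\sum_{k>k_0}K^{-p_k}<\infty$, and for every random variable $\eta$
\[
A^{-1}\|\eta\|_{G(\psi)}\le\|\eta\|_{L(N)}\le eK(1+A+\sigma)\,\|\eta\|_{G(\psi)} .
\]
Moreover, $\eta\in G(\psi)$ if and only if {\rm(\ref{tail})} holds for some
$C,C_1\in(0,\infty)$.}

\rem{Remark 2.} The proof in~[8] passes through tails in both directions. It
uses Laplace's method, the Fenchel--Moreau theorem, and the convergence of
$\sum\exp(W(k)-W(k+1))$, which does not follow from $w\to\infty$. The treatment
in~[5] uses saddle-point estimates and extra hypotheses. The shortest earlier
argument that we know is in~[9]. There the moments are bounded by Young's
inequality. The converse goes through Chebyshev's inequality, a minimization in
$p$, the Fenchel--Moreau theorem and a sum over layers, which again relies on
the series just mentioned.

We keep Young's inequality from~[9] and the layers from~[8],~[9]; they are the
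first two links of (\ref{chain}) below. The simplification is the third link,
which dominates $N$ by a series of powers. With it, the equivalence of norms
needs no tail estimate, and no minimization, biconjugation or asymptotics of
integrals is needed anywhere. The model for this link is the textbook use of
the Taylor series of $e^{u^2}$ for subgaussian variables
[11, Proposition~2.5.2].

\stm{Proof.} If $p_k\ge c\log k$ for large $k$, then $K=e^{2/c}$ gives
$\sigma<\infty$. For all $x\ge0$ and $p\ge2$ we have
\begin{equation}\label{chain}
\begin{split}
\Bigl(\frac{x}{\psi(p)}\Bigr)^p-A\ \le\ N(x)
&\le\ A+\sum_{k>k_0}N(e^k)\,I(x>e^{k-1})\\
&\le\ A+\sum_{k>k_0}\Bigl(\frac{ex}{\psi(p_k)}\Bigr)^{p_k},
\end{split}
\end{equation}
where $I$ denotes an indicator. The first inequality is (\ref{young}) at the
point $\max(x,e^{k_0})$. The second holds because $N$ increases. The third
holds term by term, since $N(e^k)=(e^k/\psi(p_k))^{p_k}$ by (\ref{young}). It
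remains to take expectations.

\smallskip
a) The first inequality with $x=v|\eta|$ gives
$(v|\eta|_p/\psi(p))^p\le A+\E N(v\eta)$. The right side is at least $1$, so
$v|\eta|_p/\psi(p)\le A(1+\E N(v\eta))$. Hence
$\|\eta\|_{G(\psi)}\le A\|\eta\|_{L(N)}$.

\smallskip
b) Let $\|\eta\|_{G(\psi)}=1$. The last bound in (\ref{chain}) with
$x=|\eta|/(eK)$ gives $\E N(x)\le A+\sigma$. Hence
$\|\eta\|_{L(N)}\le eK(1+A+\sigma)$, and the norms are equivalent.

\smallskip
c) If $\E N(\eta/C)<\infty$, then (\ref{tail}) is Markov's inequality.
Conversely, assume (\ref{tail}). Convexity of $W$ gives
$N(Ke^k)\ge K^{p_k}N(e^k)$, so the middle bound in (\ref{chain}) with
$x=|\eta|/(eKC)$ yields
\[
\E N(x)\le A+C_1\sum_{k>k_0}\frac{N(e^k)}{N(Ke^k)}\le A+C_1\sigma .
\]
Thus $\eta\in L(N)=G(\psi)$. \hfill$\square$

\rem{Remark 3.} Two implications hold for every $W$. Step a) gives
$L(N)\subset G(\psi)$. Also, every $\eta\in G(\psi)$ satisfies (\ref{tail}).
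Indeed, let $\|\eta\|_{G(\psi)}=1$. For $u\ge e^{k_0}$ and $p=w(\log u)$,
Markov's inequality and (\ref{young}) give
$\Pb(|\eta|>u)\le(\psi(p)/u)^p=1/N(u)$. For smaller $u>0$ we have
$1\le A/N(u)$.

\medskip
The proof of the main theorem is now complete. The rest of this section shows
that its hypothesis cannot be weakened, and finds the exact range of each
assertion separately.

\stm{Theorem 2.} {\it Let $\Pb$ be atomless. If every variable satisfying
{\rm(\ref{tail})} belongs to $G(\psi)$, then {\rm(\ref{cond})} holds.}

\rem{Remark 4.} Condition (\ref{tail}) defines the weak Orlicz space. Criteria
for its coincidence with $L(N)$ go back to Lorentz~[6]; see also~[4]. Here it
is compared with the larger space $G(\psi)$. Ostrovsky and Sirota
[10, Section~3] asked for an example in which $\psi(p)$ is finite for all $p$
but the tail bound does not imply the moment bound. By Theorem~2, any $W$
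violating (\ref{cond}) provides one.

\stm{Proof.} Take $\zeta\ge0$ with $\Pb(\zeta>u)=\min(1,1/N(u))$ for $u>0$. It
satisfies (\ref{tail}), so $|\zeta|_p\le B\psi(p)$ for some $B\ge1$ and all
$p\ge2$.

Given an integer $n\ge1$, put $q=w(k_0+n^2)$ and cut $[k_0,k_0+n^2]$ into $n$
intervals of length $n$. On one of them, say $[a,a+n]$, the function $w$
increases by at most $q/n$. Let $p=w(a)\in[2,q]$. For $t\in[a,a+n]$,
\[
pt-W(t)\ge pa-W(a)-(t-a)q/n\ge W^*(p)-q .
\]
Consequently
\[
B^q\psi(p)^p\ge\E\zeta^p
=p\int_{-\infty}^{\infty}e^{pt}\,\Pb(\zeta>e^t)\,dt
\ge\int_a^{a+n}e^{pt-W(t)}\,dt\ge ne^{-q}\psi(p)^p .
\]
So $w(k_0+n^2)\ge\log n/\log(eB)$ for all $n$. As $w$ is nondecreasing,
(\ref{cond}) follows. \hfill$\square$

\medskip
To treat the equivalence of norms alone, we replace the integer points by
points adapted to $W$. The {\it gap} of a convex function on $[a,b]$ is the
largest height of its chord above its graph on that interval. Adding an affine
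function does not change the gap. If the function is monotone on $[a,b]$, its
values at $a$ and $b$ differ by at least the gap.

The gap of $W$ on $[a,b]$ is continuous in $b$. It tends to $0$ as
$b\downarrow a$. It tends to infinity as $b\to\infty$, because the height of
the chord at $a+1$ does. We may therefore put $t_0=k_0$ and define $t_{j+1}$ as
the least $b>t_j$ for which the gap of $W$ on $[t_j,b]$ equals $1$. Let $q_j$
be the slope of the chord over $[t_j,t_{j+1}]$. Then
\[
2\le w(t_j)\le q_j\le w(t_{j+1}),\qquad W(t_{j+1})-W(t_j)\ge1 .
\]
In particular $t_j\to\infty$, and $c:=\bigl(\sum_{j\ge0}e^{-W(t_j)}\bigr)^{-1}$
is a positive number.

\stm{Lemma 1.} {\it Let $\xi$ take the value $e^{t_j}$ with probability
$ce^{-W(t_j)}$, $j\ge0$. Then $\E\xi^p\le4c\,\psi(p)^p$ for $p\ge2$, and
$\E\xi^p\ge(c/e)\,\psi(p)^p$ for $p\ge w(t_0)$.}

\stm{Proof.} Fix $p\ge2$ and put $D(t)=W(t)+W^*(p)-pt$, so that
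\[
\E\xi^p=c\,\psi(p)^p\sum_{j\ge0}e^{-D(t_j)} .
\]
The function $D$ is convex, attains its minimum $0$ at some $s\ge2$, and has
gap $1$ on each $[t_j,t_{j+1}]$. It is monotone on either side of $s$. So on
either side the numbers $D(t_j)$ are nonnegative and at least $1$ apart, and
the sum is at most $2\sum_{i\ge0}e^{-i}<4$.

If $p\ge w(t_0)$, we can take $s\ge t_0$, say $s\in[t_j,t_{j+1}]$. The chord of
$D$ over this interval has value at most $D(s)+1=1$ at $s$. Hence
$\min(D(t_j),D(t_{j+1}))\le1$, and the sum is at least $1/e$. \hfill$\square$

\stm{Theorem 3.} {\it Let $\Pb$ be atomless. The norms of $L(N)$ and $G(\psi)$
are equivalent if and only if}
\begin{equation}\label{cond2}
\sum_{j\ge0}K^{-q_j}<\infty\qquad\text{\it for some } K>1 .
\end{equation}

\rem{Remark 5.} Approximating a convex function by a polygon with a fixed gap
is a known way to compare log-convex weights with power series; we borrow the
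idea from Abakumov and Doubtsov~[1]. Descriptions of Orlicz and Marcinkiewicz
spaces by $L_p$ norms, and their limitations, are also studied in extrapolation
theory; see~[2] and [3, Section~6.1]. We have not compared Theorems~2 and~3
with all the criteria of that theory, and claim no priority over them.

\stm{Proof.} a) Assume (\ref{cond2}). The line through the $j$-th chord has
slope $q_j$. It is at least $W$ on $[t_j,t_{j+1}]$ and at most $W+1$ on all of
$[2,\infty)$. Hence $W(t)\le q_jt-W^*(q_j)+1$ on $[t_j,t_{j+1}]$, and so
\[
N(x)\le A+e\sum_{j\ge0}(x/\psi(q_j))^{q_j},\qquad x\ge0 .
\]
If $\|\eta\|_{G(\psi)}=1$, this gives $\E N(\eta/K)\le A+e\sum_jK^{-q_j}$, a
bound for $\|\eta\|_{L(N)}$ independent of $\eta$. The opposite inequality is
step a) of Theorem~1.

\smallskip
b) Assume that the norms are equivalent. The variable $\xi$ of Lemma~1 exists
on our space and lies in $G(\psi)$. So $\E N(\xi/K)<\infty$ for some $K>1$.
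Whenever $t_j\ge2+\log K$, convexity gives
$W(t_j-\log K)\ge W(t_j)-q_j\log K$. The value $e^{t_j}$ then contributes at
least $cK^{-q_j}$ to $\E N(\xi/K)$, and (\ref{cond2}) follows. \hfill$\square$

\medskip
In both examples below $\Pb$ is atomless, $N(u)=u^2$ for $|u|\le e^2$,
$W(2)=4$, $w\ge2$ and $k_0=2$. The function $N$ is then convex, since for
$u\ge e^2$ its right derivative $w(\log u)\exp(W(\log u)-\log u)$ is increasing
and at least $2e^2$.

\stm{Example 1.} {\it Both assertions of {\rm[8, Theorem~1]} fail for}
\[
W(t)=2t+\int_2^t\sqrt{\log s}\,ds .
\]
Here $w(t)=2+\sqrt{\log t}$ tends to infinity but violates (\ref{cond}). By
Theorem~2 the tail characterization fails.

On $[a,b]$ we have $W''(t)=1/(2t\sqrt{\log t})\ge1/(2b^{3/2})$, so the gap is
at least $(b-a)^2/(16b^{3/2})$. Therefore
\[
t_{j+1}^{1/4}-t_j^{1/4}\le(t_{j+1}-t_j)\,t_{j+1}^{-3/4}\le4 .
\]
It follows that $t_j\le(4j+2)^4$ and $q_j\le2+2\sqrt{\log(4j+6)}$. The series
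in (\ref{cond2}) diverges for every $K$, and by Theorem~3 the norms are not
equivalent.

\stm{Example 2.} {\it The first assertion can hold without the second.} Let $W$
have slopes $n=2,3,\dots$ on consecutive intervals of lengths $e^{n^2}$. At the
right end of the interval with slope $n$ we have
$w(t)/\log t\le(n+1)/n^2$, so (\ref{cond}) fails. Each interval
$(t_j,t_{j+1})$ contains a corner of $W$, so $q_j\ge j+2$ and (\ref{cond2})
holds.

\head{3. AN APPLICATION TO MARTINGALES.}

Lemma~1 also gives a short proof of the convergence criterion in $G(\nu)$ that
is treated in [8, Theorem~10 and Remark~4] for two special families of
functions $\psi$. Condition (\ref{cond}) is not needed here. We use Doob's
theorem: a martingale bounded in $L_p$, $1<p<\infty$, converges almost surely
and in $L_p$; see~[7].

\stm{Theorem 4.} {\it Let $\Pb$ be atomless and $\psi,\nu\in\Psi$. Every
centered martingale $(S_n,F_n)$ with $\sup_n\|S_n\|_{G(\psi)}<\infty$ converges
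to its almost sure limit $S$ in the norm of $G(\nu)$ if and only if
$\psi(p)/\nu(p)\to0$ as $p\to\infty$.}

\stm{Proof.} Let $M$ be the Orlicz function corresponding to $\nu$. By
(\ref{young}), $\nu(p)\ge xM(x)^{-1/p}$ for each $x\ge e^2$. Hence $\inf\nu>0$
and $\nu(p)\to\infty$.

\smallskip
a) Suppose that $\psi/\nu\to0$ and $\|S_n\|_{G(\psi)}\le B$. By Doob's theorem
$S_n\to S$ in every $L_p$, $p\ge2$, and so $\|S\|_{G(\psi)}\le B$. For $Q\ge2$,
\[
\|S_n-S\|_{G(\nu)}\le\frac{|S_n-S|_Q}{\inf\nu}
+2B\sup_{p>Q}\frac{\psi(p)}{\nu(p)} .
\]
Let first $n\to\infty$ and then $Q\to\infty$.

\smallskip
b) For the converse, take $\xi$ from Lemma~1. Let $F_n$ be generated by the
events $\{\xi=e^{t_j}\}$, $j<n$, and put $S_n=\E(\xi\mid F_n)-\E\xi$. Then
$\|S_n\|_{G(\psi)}\le2\|\xi\|_{G(\psi)}$ and $S=\xi-\E\xi$. Each $S_n$ takes
finitely many values and $\nu(p)\to\infty$, so for every $n$
\[
\limsup_{p\to\infty}|\xi|_p/\nu(p)\le\|S-S_n\|_{G(\nu)} .
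\]
If the right side tends to $0$, then $|\xi|_p/\nu(p)\to0$. The lower bound in
Lemma~1 now gives $\psi(p)/\nu(p)\to0$. \hfill$\square$

\head{REFERENCES}

\begin{enumerate}
\item E. Abakumov, E. Doubtsov. Moduli of holomorphic functions and
logarithmically convex radial weights. arXiv:1301.6216 (2013).
\item S.V. Astashkin, K.V. Lykov. Extrapolatory description for the Lorentz and
Marcinkiewicz spaces ``close'' to $L_\infty$. {\it Sibirsk. Mat. Zh.,} 47(5),
(2006), 974--992.
\item S. Astashkin, M. Milman. Extrapolation: stories and problems.
arXiv:2004.03655 (2020).
\item M.R. Formica, E. Ostrovsky. Criterion for the coincidence of strong and
weak Orlicz spaces. arXiv:1812.11781.
\item Yu.V. Kozachenko, E. Ostrovsky, L. Sirota. Equivalence between tails,
Grand Lebesgue Spaces and Orlicz norms for random variables without Cramer's
condition. arXiv:1710.05260 (2017).
\item G.G. Lorentz. Relations between function spaces. {\it Proc. Amer. Math.
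Soc.,} 12, (1961), 127--132.
\item J. Neveu. Discrete-Parameter Martingales. North-Holland, 1975.
\item E.I. Ostrovsky. Exponential Orlicz spaces: new norms and applications.
arXiv preprint, June 2004.
\item E. Ostrovsky. A remark on the inequalities of Bernstein--Markov type in
exponential Orlicz and Lorentz spaces. arXiv:math/0411617 (2004).
\item E. Ostrovsky, L. Sirota. A counterexample for equivalence result between
tails behavior and Grand Lebesgue Spaces norms. arXiv:1711.04182 (2017).
\item R. Vershynin. High-Dimensional Probability. Cambridge University Press,
2018.
\end{enumerate}

\end{document}
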